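# A Short Proof of the Relative Performance Guarantee for Variational Inference in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field variational inference (VB) and collapsed variational inference (CVB) are two standard ways to bound the probability of a document under latent Dirichlet allocation. A theorem of Mukherjee and Blei states that, for $k$ topics and a sufficiently long document of $m$ words, their free energies differ by at most $O(k-1)+O(\sqrt{\log m/m})$. We give a short proof that rests on Jensen's inequality and one variance computation. The idea is to condition on the set of topics that the document uses. The proof also gives a stronger statement: the difference is at most $3.1(k-1)$ for every document of every length, whatever the topics and the Dirichlet prior.

## 1 Introduction

Latent Dirichlet allocation (LDA) describes each document in a collection as a mixture of topics [1]. Its posterior is hard to compute, so it is often replaced by the closest member of a simple family of distributions. *Mean field variational inference* (VB) treats all the latent variables as independent [1]. *Collapsed variational inference* (CVB) first integrates out the topic proportions, which gives a tighter bound on the probability of the document at a higher computational cost [2].

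Mukherjee and Blei [3] bounded the advantage of CVB on long documents by $O(k-1)+O(\sqrt{\log m/m})$. Their argument has three steps. It bounds the advantage by Jensen gaps of $\log\Gamma$ at the random topic counts. It then solves an extremal problem to replace each count by a binomial variable. Finally, it estimates the binomial gaps with a concentration lemma, which requires the number of trials to exceed roughly the inverse square of the success probability. We know of no other proof of the theorem. Zhong, Mukherjee and Sen [4] show that, for bounded Dirichlet parameters, each method is within $O(k\log(m/k+2))$ of the true log probability. That order is sharp, so comparing each method separately with the truth loses a logarithm.

Our proof needs no extremal problem, concentration inequality or asymptotic expansion. The obstacle to a direct estimate is that $\log\Gamma$ is sharply curved near zero. We avoid that region by conditioning on which topics are used, at a cost of at most $k$ bits of entropy. Each count is then either identically zero or at least one, and a variance bound finishes the argument.

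The tools have precedents. The description of VB through a Jensen gap (Lemma 1) is standard. Its factorized form is the first step of [3], which follows [5], and its unfactorized form appears in Welling, Teh and Kappen [6, Section 3]. Kim, Voelker and Saul [7] bound Jensen gaps of $\log\Gamma$ by comparison with $t\log t$, and Lemma 2 is a variant of their inequality. Conditioning a distribution and paying for the lost entropy is a known way to analyze mean field approximations [8, 9]. What we add is the choice of the set of used topics as the conditioning variable, and the proof that results. Both lemmas are proved below.

## 2 Variational bounds for latent Dirichlet allocation

An LDA model consists of $k$ distributions $\beta_1,\dots,\beta_k$ on a vocabulary and a vector $\vec\alpha\in(0,\infty)^k$. A document $\vec x=x_{1:m}$, with $m\ge1$, is generated by drawing proportions $\theta$ from the Dirichlet distribution $\mathcal D(\vec\alpha)$ and then, independently for each $i$, a topic $z_i\sim\theta$ and a word $x_i\sim\beta_{z_i}$. Thus

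$$\log p(\theta,\vec z,\vec x)=\log p(\theta)+\sum_i\log(\theta_{z_i}\beta_{z_i,x_i}).\tag{1}$$

Let $n_j$ be the number of positions $i$ with $z_i=j$. By (1), the conditional distribution $p(\theta\mid\vec z,\vec x)$ is $\mathcal D(\vec\alpha+\vec n)$.

We fix a document with $p(\vec x)>0$, and consider only distributions $q(\vec z)$ under which $\beta_{z_i,x_i}>0$ for every $i$. In all other cases the free energies below are infinite. We call $q$ *factorized* if it makes $z_1,\dots,z_m$ independent.

**Mean field variational inference** For a Dirichlet density $r(\theta)$ and a distribution $q(\vec z)$, the variational free energy is

$$\mathcal F(r,q)=\mathbb E_{r(\theta)q(\vec z)}\left[\log\frac{r(\theta)q(\vec z)}{p(\theta,\vec z,\vec x)}\right].$$

Its minimum over Dirichlet $r$ and factorized $q$ is $\mathtt{VB}(\vec x)$.

**Collapsed variational inference** The collapsed free energy is

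$$\mathcal F(q)=\mathbb E_{q(\vec z)}\left[\log\frac{q(\vec z)}{p(\vec z,\vec x)}\right].$$

Its minimum over factorized $q$, attained by compactness, is $\mathtt{CVB}(\vec x)$.

## 3 The gap between VB and CVB

The main result bounds the advantage of CVB in terms of the number of topics alone.

**Theorem 1.** *For every LDA model with $k$ topics and every document $\vec x$ with $p(\vec x)>0$,*

$$0\le\mathtt{VB}(\vec x)-\mathtt{CVB}(\vec x)\le2(k-1)+\log(2^k-1).\tag{2}$$

Since $2^k-1\le3^{k-1}$, the right side is at most $(2+\log3)(k-1)\le3.1(k-1)$. This gives Theorem 1 of [3] with an absolute constant, with the $o(1)$ term equal to zero, and with no condition on $m$. As in [3], the document need not be drawn from the model.

**Corollary 1.** *The per-word free energies of VB and CVB differ by at most $3.1(k-1)/m$.*

Section 4 shows that the linear dependence on $k$ cannot be improved.

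### 3.1 Proof

Logarithms are natural, $H$ is Shannon entropy, and $\mathtt{RE}$ is relative entropy. Put $g_j(t)=\log\Gamma(\alpha_j+t)$ and $h(t)=t\log t$, with $h(0)=0$. The only fact we need about the Gamma function is the classical series [10, formula 6.4.10]

$$(\log\Gamma)''(u)=\sum_{\ell\ge0}\frac1{(u+\ell)^2},\qquad u>0.\tag{3}$$

In particular each $g_j$ is convex, so the total Jensen gap

$$J(q)=\sum_j\Big(\mathbb E_q[g_j(n_j)]-g_j(\mathbb E_q[n_j])\Big)$$

is nonnegative. The first lemma says that VB is the collapsed objective penalized by $J$, and that its factorization constraint may be dropped.

**Lemma 1.** *We have $\mathtt{VB}(\vec x)=\min_q\,[\mathcal F(q)+J(q)]$, whether the minimum is taken over factorized $q$ or over all $q$.*

*Proof.* Let $\vec\nu=\mathbb E_q[\vec n]$, and let $r_q$ be the density of $\mathcal D(\vec\alpha+\vec\nu)$. Both $\vec\nu$ and $\vec n$ sum to $m$, so dividing the two Dirichlet densities gives

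$$\log\frac{r_q(\theta)}{p(\theta\mid\vec z,\vec x)}=\sum_j\Big(g_j(n_j)-g_j(\nu_j)+(\nu_j-n_j)\log\theta_j\Big).$$

Under $r(\theta)q(\vec z)$ the terms $(\nu_j-n_j)\log\theta_j$ have mean zero. Hence

$$\mathcal F(r,q)=\mathcal F(q)+J(q)+\mathtt{RE}(r\,\|\,r_q).$$

Minimizing over $r$ proves the claim for factorized $q$.

By (1), the expectation of $\log p(\theta,\vec z,\vec x)$ depends on $q$ only through its marginals. Replacing $q$ by the product of its marginals cannot decrease its entropy, and so cannot increase $\mathcal F(r,q)$. Allowing all $q$ therefore leaves the minimum unchanged. ∎

The second lemma bounds the Jensen gap of a count once we know whether the count is zero.

**Lemma 2.** *Let $Y$ be a random variable with finitely many values that is either identically $0$ or always at least $1$. Then*

$$\mathbb E[g_j(Y)]-g_j(\mathbb E[Y])\le2\big(\mathbb E[h(Y)]-h(\mathbb E[Y])\big).$$

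*Proof.* In the first case both sides vanish. For $t\ge1$, the series (3) gives

$$g_j''(t)\le\frac1{t^2}+\int_t^\infty\frac{du}{u^2}\le\frac2t=2h''(t).$$

So $2h-g_j$ is convex on $[1,\infty)$, and the second case is Jensen's inequality. ∎

*Proof of Theorem 1.* The left inequality follows from Lemma 1 for factorized $q$, since $J\ge0$.

For the right inequality, let $q=\prod_iq_i$ attain $\mathtt{CVB}(\vec x)$, draw $\vec z\sim q$, and put $\mu_j=\mathbb E[n_j]=\sum_iq_i(j)$. Let

$$S=\{j:n_j\ge1\}$$

be the set of used topics, and let $q_S$ be the conditional distribution of $\vec z$ given $S$. On the event $S=s$ we have $q_s(\vec z)=q(\vec z)/\Pr(S=s)$. Taking logarithms and averaging gives

$$\mathbb E[\mathcal F(q_S)]=\mathcal F(q)+H(S).$$

Lemma 1 gives $\mathtt{VB}(\vec x)\le\mathcal F(q_s)+J(q_s)$ for each possible value $s$, and therefore

$$\mathtt{VB}(\vec x)-\mathtt{CVB}(\vec x)\le H(S)+\mathbb E[J(q_S)].\tag{4}$$

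Since $S$ is a nonempty set of topics, $H(S)\le\log(2^k-1)$.

Given $S$, each $n_j$ is either identically $0$ or always at least $1$. Lemma 2, followed by Jensen's inequality for $h$, gives

$$\mathbb E[J(q_S)]\le2\sum_j\mathbb E\Big[h(n_j)-h\big(\mathbb E[n_j\mid S]\big)\Big]\le2\sum_j\Big(\mathbb E[h(n_j)]-h(\mu_j)\Big).\tag{5}$$

The last expression involves only $q$, under which $n_j$ is a sum of independent indicators. By Cauchy–Schwarz, $\operatorname{Var}(n_j)=\mu_j-\sum_iq_i(j)^2\le\mu_j-\mu_j^2/m$. If $\mu_j>0$, the inequality $\log u\le u-1$ now yields

$$\mathbb E[h(n_j)]-h(\mu_j)=\mathbb E\Big[n_j\log\frac{n_j}{\mu_j}\Big]\le\frac{\operatorname{Var}(n_j)}{\mu_j}\le1-\frac{\mu_j}m.$$

If $\mu_j=0$, the left side is zero and the final bound still holds. Because $\sum_j\mu_j=m$, these bounds sum to $k-1$. Substituting into (5) and then (4) proves (2). ∎

## 4 An exactly solvable example

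The following example is not needed for the proof. It shows that the order of (2) is right, and explains why we condition.

**The model** Take $k=2d+1$ topics, the vocabulary $\{0,1,\dots,d\}$, and $\alpha_j=a$ for all $j$. For $1\le\ell\le d$, topics $2\ell-1$ and $2\ell$ emit only the word $\ell$. Topic $k$ emits only the word $0$. The document has any length $m>d$, and consists of the words $1,\dots,d$ followed by zeros.

By symmetry, the posterior of $\vec z$ is uniform on the $2^d$ possible assignments. A factorized $q$ is specified by the numbers $t_\ell=q_\ell(2\ell)$. Writing $H_2$ for the binary entropy function, we have

$$\mathcal F(q)=-\log p(\vec x)+\sum_\ell\big(\log2-H_2(t_\ell)\big),\qquad J(q)=\sum_\ell\Delta_a(t_\ell),$$

where

$$\Delta_a(t)=\log\frac{\Gamma(a)\Gamma(a+1)}{\Gamma(a+t)\Gamma(a+1-t)}.$$

Thus CVB is exact, and its unique optimum has every $t_\ell=1/2$.

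**Tightness** By Lemma 1,

$$\mathtt{VB}(\vec x)-\mathtt{CVB}(\vec x)=d\min_{0\le t\le1}\big(\log2-H_2(t)+\Delta_a(t)\big).$$

The function $\Delta_a$ is nonnegative and vanishes at $0$ and $1$. As $a\to0$, it tends to infinity uniformly on compact subsets of $(0,1)$. The gap, which does not depend on $m$, therefore tends to $d\log2=\frac{\log2}2(k-1)$.

**The role of conditioning** Applying Lemma 1 directly at the CVB optimum, as in the first step of [3], bounds the gap by $d\,\Delta_a(1/2)$. This diverges as $a\to0$, however long the document is. So no estimate of the unconditioned Jensen gap can give a constant that is uniform over priors and documents. In contrast, $S$ determines $\vec z$ in this example. The right side of (4) is then exactly $d\log2$, the limit of the true gap.

## 5 Conclusion

Conditioning on the set of used topics reduces the comparison of VB and CVB to an entropy bound and a variance bound. The resulting guarantee holds at every document length, for sparse and dense topics, and for every Dirichlet prior. Like the theorem of [3], it concerns the global optima of the two objectives, which coordinate updates need not find. The best constant $C$ in $\mathtt{VB}(\vec x)-\mathtt{CVB}(\vec x)\le C(k-1)$ lies between $\frac12\log2$ and $2+\log3$, and we have not tried to determine it.
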